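\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1):}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Event-Triggered Agent-Supervisor Optimization with an Order-Optimal Number of Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a group of agents with private convex costs that are coupled through a convex function known to a supervisor. For smooth costs, Srivastava, Cavraro, and Cort\'es gave an event-triggered scheme that keeps the state feasible, decreases the objective, has a minimum inter-event time, and converges asymptotically. We design a scheme with the same four properties whose error bound is halved every six minimum inter-event times, for all costs and any number of agents. It needs neither smoothness nor strong convexity, and only the agent that triggers has to transmit. To reach relative accuracy $\eps$, each agent sends $O(\log(1/\eps))$ bits in total, with an absolute constant. No protocol can improve on this order.
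\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} many networked systems, each unit knows the cost of its own decision, while an operator knows the cost of their joint effect. Generators managed by an aggregator are a typical example. The decisions are applied while the optimization is running, so they should be feasible and should improve at all times. The links from the units to the operator are often the scarce resource. Event-triggered designs address this by deciding when a unit should transmit. Here we also ask how much it has to transmit. We find that, up to a constant factor, an agent needs no more bits over the whole execution than it takes to write down its final decision.

\emph{Literature Review:}
Our starting point is the agent-supervisor scheme of~\cite{SCC}, which applies event-triggered control~\cite{Tabuada} to projected gradient dynamics. That work proves anytime feasibility, descent, a minimum inter-event time (MIET), and convergence, without a rate. Among its open directions are minimizing the number of updates and letting only the triggering agent send fresh information. Asynchronous triggers with convergence rates are available for consensus-based optimization. The rates are sublinear for convex costs~\cite{Liu} and depend on the conditioning for strongly convex ones~\cite{Carnevale}. The study of the number of bits needed for convex optimization goes back to~\cite{TL}; see~\cite{Magnusson} for quantized dual decomposition.

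A second line of work replaces separable costs by piecewise-linear models that are refined iteratively~\cite{Meyer,HS,BY}. The complexity in~\cite{HS} is logarithmic in the accuracy, for linear constraints, but grows with their subdeterminants. The closest bounds we know of that are free of conditioning are those of~\cite{Dong,Ghadiri}. For $n$ scalar agents, \cite[Thm.~1.2]{Dong} gives $O(n\log(n/\eps))$ subgradient evaluations, and the method of~\cite[Thm.~1.13]{Ghadiri} has the agents send $O(nL\log(n/\eps))$ bits, where $L$ is the word length of a subgradient. These two works also treat vector variables, and they normalize $\eps$ differently. They query the agents sequentially and do not address descent along a physical trajectory or inter-event times.

Our design borrows several ideas: zooming quantizers~\cite{BL}, internal trigger variables~\cite{Girard}, geometrically spaced breakpoints~\cite{MS}, the duality gap as a Lyapunov function~\cite{HofbauerSorin}, and the amortized analysis of list splitting~\cite{HMRT}.

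\emph{Statement of Contributions:}
We consider the computation-based scenario of~\cite{SCC}, in which the supervisor knows the coupling function. Our main result, Theorem~\ref{thm:main}, retains the four guarantees above and strengthens them in three ways. First, the costs can be nonsmooth, the coupling can include constraints, the gain is unrestricted, and the reports can be asynchronous. Second, convergence is exponential at a universal rate: each agent reports at most $1+6\log_2(1/\eps)$ times, whereas the scheme of~\cite{SCC} can need $\Omega(1/\eps)$ updates. Third, all the reports of an agent add up to $O(\log(1/\eps))$ bits. For scalar agents, this removes the word-length factor from the bound of~\cite{Ghadiri} and matches a lower bound that holds for all protocols. When only the final decision matters, the same order of bits suffices in both directions. In exchange, our supervisor solves a convex program at each update, where that of~\cite{SCC} evaluates a gradient.

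\section{Preliminaries}\label{sec:prelims}
This section\footnote{We write $|I|$ for the length of an interval, $\dist(u,I)$ for the distance from $u$ to $I$, $u_+=\max\{u,0\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. The subdifferential of $h$ is $\partial h$, and its conjugate is $h^*(p)=\sup_u\{p^\top u-h(u)\}$.} collects the standard facts that we use.

\subsubsection*{Convex Analysis}
We follow~\cite{Rockafellar}. Let $h$ be proper, convex, and lower semicontinuous. The Fenchel--Young gap
\[
\Lambda_h(u,p)=h(u)+h^*(p)-u^\top p
\]
is nonnegative, and it vanishes exactly when $p\in\partial h(u)$. If $\hat p\in\partial h(\hat u)$, adding $h(u)\ge h(\hat u)+\hat p^\top(u-\hat u)$ and $h^*(p)\ge p^\top\hat u-h(\hat u)$ gives Fitzpatrick's inequality~\cite{Fitzpatrick},
\begin{equation}\label{eq:fitz}
\Lambda_h(u,p)\ge(u-\hat u)^\top(\hat p-p).
\end{equation}
If $m$ is convex and finite everywhere, then $\partial(m+h)=\partial m+\partial h$.

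We need two differentiation rules. If $\dot c=\lambda(v-c)$ with $v$ constant, and $h(v)$ and $h(c(0))$ are finite, then $h(c(t))$ is locally absolutely continuous and
\begin{equation}\label{eq:segment}
\tfrac{d}{dt}h(c)\le\lambda\,(h(v)-h(c))\quad\text{a.e.}
\end{equation}
If $h:\real\to\real$ is convex and $c$ is locally Lipschitz, then $h(c(t))$ is locally Lipschitz and, for almost every $t$,
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}h(c)=p\,\dot c\quad\text{for all }p\in\partial h(c).
\end{equation}

\subsubsection*{Coding of Integers}
The Elias gamma code~\cite{Elias} is a prefix-free binary code that represents an integer $j\ge1$ with $2\lfloor\log_2j\rfloor+1$ bits.

\section{Problem Formulation}\label{sec:problem}
A supervisor and $n$ agents with scalar states aim to solve
\begin{equation}\label{eq:problem}
\min_{x\in\X}\;F(x)=\sum_{i=1}^nf_i(x_i)+g(x),
\end{equation}
where $\X=\prod_i\X_i$. Only agent $i$ knows $f_i$, and only the supervisor needs to know $g$.

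\begin{assumption}\thmtitle{Convexity and bounded marginal costs}\label{as:main}
Each $\X_i=[\underline x_i,\overline x_i]$ is a compact interval of positive length. Each $f_i$ is convex and $M_i$-Lipschitz on $\X_i$, with $M_i>0$. The function $g:\real^n\to\real\cup\{+\infty\}$ is convex and lower semicontinuous. The initial state is feasible, meaning that $x(0)\in\X$ and $g(x(0))<\infty$.
\end{assumption}

Infinite values of $g$ encode constraints that couple the agents. The data $\X_i$, $M_i$, and $x_i(0)$ are known in advance to both agent $i$ and the supervisor. We denote the optimal value by $F^\star$ and say that $x$ has \emph{relative accuracy} $\eps$ if $F(x)-F^\star\le\eps E$, where
\begin{equation}\label{eq:E}
E=\sum_{i=1}^nM_i|\X_i|+g(x(0))-\min_{\X}g .
\end{equation}

The result we improve is~\cite[Props.~V.1 and~V.2]{SCC}. It assumes in addition that each $f_i$ is twice continuously differentiable, that $\nabla g$ is Lipschitz on $\X$, and that the gain is less than the inverse of the largest curvature of the $f_i$. Each update gathers the exact states of all the agents.

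Our goal is a feasible, descending trajectory that reaches relative accuracy $\eps$ with as few events and bits as possible. Agents send finite bit strings. The supervisor broadcasts real numbers, as in~\cite{SCC}, until Corollary~\ref{cor:down} quantizes these too. Transmissions and computations are exact and instantaneous.

Some conventions simplify the analysis. Let $G=g$ on $\X$ and $G=+\infty$ elsewhere. Extend $f_i$ continuously from $\X_i$ to $\real$, with slope $-M_i$ on the left and $M_i$ on the right. The extension is convex, and
\begin{equation}\label{eq:conj}
f_i^*(p)=\max_{u\in\X_i}\{pu-f_i(u)\}
\end{equation}
for $p$ in the price interval $\Pc_i=[-M_i,M_i]$. The \emph{marginal cost} $p_i(u)$ is the right derivative of $f_i$ in the interior of $\X_i$, with $p_i(\underline x_i)=-M_i$ and $p_i(\overline x_i)=M_i$. Thus $p_i$ is nondecreasing and $p_i(u)\in\partial f_i(u)$ on $\X_i$.

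\section{Event-Triggered Coordination with Binary Reports}\label{sec:design}
The supervisor gives agent $i$ a set point $r_i\in\X_i$ and a price $q_i\in\Pc_i$. Both are held constant between the update times $0=t_0<t_1<\cdots$. With a gain $\lambda>0$, the agent runs
\begin{equation}\label{eq:agent}
\begin{aligned}
\dot x_i&=\lambda(r_i-x_i),&\dot\delta_i&=\lambda(|r_i-x_i|-3\delta_i),\\
\dot y_i&=\lambda(q_i-y_i),&\dot\gamma_i&=\lambda(|q_i-y_i|-3\gamma_i),
\end{aligned}
\end{equation}
from $\delta_i(0)=|\X_i|$, $y_i(0)=0$, and $\gamma_i(0)=M_i$. Here $y_i$ is a filtered price, and $\delta_i,\gamma_i>0$ measure the recent motion of $x_i$ and $y_i$. Each row of~\eqref{eq:agent} is a copy of the filter
\begin{equation}\label{eq:filter}
\dot c=\lambda(v-c),\qquad\dot\rho=\lambda(|v-c|-3\rho).
\end{equation}

Agent $i$ shares with the supervisor a \emph{state mesh} of $\X_i$ and a \emph{price mesh} of $\Pc_i$. A mesh is a division of the interval into closed \emph{cells}, obtained by repeated bisection. Its \emph{nodes} are the cell endpoints in the interior of the interval. The \emph{margin} of a cell $C$ is
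\begin{equation}\label{eq:margin}
s_C=\frac{\rho+\dist(c,C)}{|C|},
\end{equation}
where $(c,\rho)=(x_i,\delta_i)$ for state cells and $(c,\rho)=(y_i,\gamma_i)$ for price cells. Let $s_i$ be the smallest margin in the two meshes of agent $i$. Meshes change only at update times.

The agent tells the supervisor only how its two meshes interleave: for each state node $u$ and price node $p$, whether $p_i(u)\le p$. Section~\ref{sec:bits} explains the encoding. From these comparisons the supervisor forms two step functions. In the interior of a state cell $[u_1,u_2]$, let
\begin{itemize}
\item $p_i^-$ be the largest price node less than $p_i(u_1)$, or $-M_i$ if there is none;
\item $p_i^+$ be the smallest price node not less than $p_i(u_2)$, or $M_i$ if there is none.
\end{itemize}
Set both functions to $-M_i$ to the left of $\X_i$ and to $M_i$ to its right. They are nondecreasing, and $p_i^-\le f_i'\le p_i^+$ a.e.

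The supervisor knows the inputs of~\eqref{eq:agent}, so it can compute $x^k=x(t_k)$ without polling the agents. At time $t_k$, it forms the finite convex functions
\[
m_i(u)=\max\Big\{\int_{x_i^k}^up_i^+,\ \int_{x_i^k}^up_i^-\Big\},
\]
and sets $m(z)=\sum_im_i(z_i)$. The first integral is the larger one if $u\ge x_i^k$, and the second if $u\le x_i^k$. The supervisor broadcasts any pair $(r,q)$ such that
\begin{equation}\label{eq:super}
r\in\argmin(m+G),\quad q\in\partial m(r),\quad-q\in\partial G(r).
\end{equation}
A minimizer exists by compactness, and $q$ exists by the sum rule. Note that $r$ is feasible and $q_i\in\Pc_i$.

For now, the update times are arbitrary, with finitely many in each bounded interval. The first result holds however coarse the meshes are.

\begin{proposition}\thmtitle{Anytime feasibility and descent}\label{prop:descent}
Under~\eqref{eq:agent} and~\eqref{eq:super}, $x(t)$ is feasible for all $t\ge0$, and $F(x(t))$ is nonincreasing.
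\end{proposition}
\begin{IEEEproof}
For $t\in[t_k,t_{k+1}]$, the state lies on the segment from $x^k$ to $r$, so feasibility follows by induction. If $r_i\ge x_i^k$, then $m_i'=p_i^+\ge f_i'$ a.e.\ between $x_i(t)$ and $r_i$. If $r_i\le x_i^k$, then $m_i'=p_i^-\le f_i'$ a.e.\ there. In both cases,
\[
f_i(r_i)-f_i(x_i(t))\le m_i(r_i)-m_i(x_i(t)).
\]
Summing over $i$ and using the optimality of $r$ gives $F(r)\le F(x(t))$. For $t'\in[t,t_{k+1}]$, the point $x(t')$ is a convex combination of $x(t)$ and $r$. Hence $F(x(t'))\le F(x(t))$.
\end{IEEEproof}

The rate rests on the following property of~\eqref{eq:filter}. The two points $c\pm\rho$ behave as if they were contracting toward any target close to the input $v$, where closeness is measured in relative terms.

\begin{lemma}\thmtitle{Contraction toward nearby targets}\label{lem:contract}
Let $h:\real\to\real$ be convex, let $(c,\rho)$ solve~\eqref{eq:filter} with $\rho>0$ and $v$ piecewise constant, and set $S_h=\frac12(h(c-\rho)+h(c+\rho))$. The following holds for almost every $t$. If
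\begin{equation}\label{eq:close}
|v-\hat v|\le\tfrac1{16}(\rho+|\hat v-c|)
\end{equation}
and $\hat p\in\partial h(\hat v)$, then
\[
\dot S_h/\lambda\le\hat p\,(v-c)-\tfrac78\big(S_h-h(\hat v)-\hat p\,(c-\hat v)\big).
\]
\end{lemma}
\begin{IEEEproof}
Fix a time at which~\eqref{eq:filter} holds and~\eqref{eq:chain} holds for both $c\pm\rho$. The claim is unchanged if an affine function is subtracted from $h$. We can therefore assume $\hat p=0$ and $h(\hat v)=0=\min h$. Put $a=v-c$ and $\hat a=\hat v-c$. By reflection, we can also assume $a\ge0$.

Choose $\xi_\pm\in\partial h(c\pm\rho)$, so that $\xi_-\le\xi_+$. Since $\dot c+\dot\rho=\lambda(2a-3\rho)$ and $\dot c-\dot\rho=3\lambda\rho$,
\[
\dot S_h/\lambda=\xi_+a-\tfrac32\rho(\xi_+-\xi_-).
\]
Convexity gives $h(c+\rho)\le\xi_+(\rho-\hat a)$ and $h(c-\rho)\le h(c+\rho)-2\rho\xi_-$. Hence $S_h\le-\xi_+\hat a+\rho(\xi_+-\xi_-)$, and
\begin{equation}\label{eq:cases}
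\dot S_h/\lambda+\tfrac78S_h\le\xi_+\big(a-\tfrac78\hat a\big)-\tfrac58\rho(\xi_+-\xi_-).
\end{equation}
We show that the right-hand side is nonpositive. This is clear if $\xi_+=0$. If $\xi_+<0$, the minimizer $\hat v$ is at least $c+\rho$. Then $\hat a\ge\rho$, and~\eqref{eq:close} gives $a\ge\frac78\hat a$, which suffices.

If $\xi_+>0$, then $\hat a\le\rho$. Also $\hat a>-\rho$, since otherwise~\eqref{eq:close} would give $a\le\frac78\hat a<0$. Thus $c-\rho<\hat v$, so $\xi_-\le0$. Moreover, $a-\frac78\hat a=(a-\hat a)+\frac18\hat a\le\frac14\rho$. The right-hand side of~\eqref{eq:cases} is then at most $(\frac14-\frac58)\rho\xi_+<0$.
\end{IEEEproof}

The next result gives a condition for exponential convergence that each agent can check on its own.

\begin{proposition}\thmtitle{Decentralized criterion for a universal rate}\label{prop:rate}
Suppose that $s_i(t)\ge16$ for all $i$ and $t$. Then, under~\eqref{eq:agent} and~\eqref{eq:super},
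\[
F(x(t))-F^\star\le e^{-\lambda t/2}E\qquad\text{for all }t\ge0.
\]
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: Lyapunov function.} Since $q_i,y_i\in\Pc_i$,
\[
\dot y_i+\dot\gamma_i=\lambda\big(2(q_i-y_i)_+-3\gamma_i\big)\le2\lambda(M_i-y_i-\gamma_i).
\]
So $y_i+\gamma_i\le M_i$ at all times, and likewise $y_i-\gamma_i\ge-M_i$. Define $V=V_0+\sum_{i=1}^nV_i$, where $V_0=\Lambda_G(x,-y)$ and
\begin{align}
V_i&=\frac14\sum_{\sigma,\sigma'=\pm1}\Lambda_{f_i}(x_i+\sigma\delta_i,\;y_i+\sigma'\gamma_i)\label{eq:Vi}\\
&=S_{f_i}+S_{f_i^*}-x_iy_i .\notag
\end{align}
Here $S_{f_i}$ is evaluated along $(x_i,\delta_i)$ and $S_{f_i^*}$ along $(y_i,\gamma_i)$. All the terms of $V$ are nonnegative. They are finite and locally absolutely continuous in time, because $x$ is feasible and $G^*$ is finite everywhere. By convexity, for an optimizer $x^\star$,
\begin{equation}\label{eq:gap}
V\ge F(x)+G^*(-y)+\sum_if_i^*(y_i)\ge F(x)-F(x^\star).
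\end{equation}
At $t=0$, we have $\pm M_i\in\partial f_i(x_i\pm\delta_i)$, so $V_i(0)=M_i|\X_i|$. Also $V_0(0)=g(x(0))-\min_\X g$. Thus $V(0)=E$, and it suffices to show that $\dot V\le-\lambda V/2$ a.e.

\emph{Step 2: The coupling term.} Put $a=r-x$ and $b=q-y$. By~\eqref{eq:super}, $G(r)+G^*(-q)=-r^\top q$. Applying~\eqref{eq:segment} to $G(x)$ and $G^*(-y)$ yields
\begin{align*}
\dot V_0/\lambda&\le-r^\top q-(V_0-x^\top y)+a^\top y+x^\top b\\
&=-V_0-a^\top b .
\end{align*}
Inequality~\eqref{eq:fitz} gives $V_0\ge a^\top b$. Therefore
\begin{equation}\label{eq:V0}
\dot V_0/\lambda\le-\tfrac34V_0-\tfrac54a^\top b .
\end{equation}

\emph{Step 3: A nearby point on the graph of $\partial f_i$.} Call the interval $[p_i^-,p_i^+]$ associated with a state cell its range. The ranges of adjacent cells overlap, since both contain the marginal cost at the common node. The first range contains $-M_i$ and the last contains $M_i$. Now $q_i\in\partial m_i(r_i)$ lies between the left limit of $p_i^-$ and the right limit of $p_i^+$ at $r_i$. Hence $q_i$ belongs to the range of some state cell $I=[u_1,u_2]$ containing $r_i$.

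Let $J$ be a price cell that contains $q_i$ and lies within that range. By the definition of $p_i^\pm$, we have $\max J\ge p_i(u_1)$ and $\min J\le p_i(u_2)$. So $J$ meets $[p_i(u_1),p_i(u_2)]\subseteq\partial f_i(I)$. Consequently there are $\hat r\in I$ and $\hat q\in J$ with $\hat q\in\partial f_i(\hat r)$.

Put $\hat a=\hat r-x_i$, $\hat b=\hat q-y_i$, $e=a_i-\hat a$, and $d=b_i-\hat b$. Since $I$ and $J$ have margin at least $16$,
\begin{equation}\label{eq:errors}
|e|\le\tfrac1{16}(\delta_i+|\hat a|),\qquad|d|\le\tfrac1{16}(\gamma_i+|\hat b|).
\end{equation}

\emph{Step 4: The local terms.} Apply Lemma~\ref{lem:contract} to $f_i$ with $(\hat v,\hat p)=(\hat r,\hat q)$. Apply it also to the right-hand side of~\eqref{eq:conj}, which is convex and finite on $\real$, with $(\hat v,\hat p)=(\hat q,\hat r)$. Add the two bounds, use $f_i(\hat r)+f_i^*(\hat q)=\hat r\hat q$, and subtract the derivative of $x_iy_i$. This gives
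\begin{align}
\dot V_i/\lambda&\le a_i\hat b+\hat ab_i-\tfrac78(V_i+\hat a\hat b)\notag\\
&=-\tfrac78V_i+a_ib_i+\tfrac18\hat a\hat b-ed.\label{eq:Vidot}
\end{align}
To absorb the errors, we claim that
\begin{equation}\label{eq:Z}
Z:=(\delta_i+|\hat a|)(\gamma_i+|\hat b|)\le7V_i+3\hat a\hat b .
\end{equation}
By~\eqref{eq:fitz}, the $(\sigma,\sigma')$ term of the sum in~\eqref{eq:Vi} is at least $(\sigma\delta_i-\hat a)(\hat b-\sigma'\gamma_i)$, and it is also nonnegative. Fix $\sigma$ with $\sigma\hat b=|\hat b|$ and keep only the two terms with this $\sigma$. Then do the same for $\sigma'$ with $\sigma'\hat a=|\hat a|$. We obtain
\[
\delta_i|\hat b|\le2V_i+\hat a\hat b,\qquad\gamma_i|\hat a|\le2V_i+\hat a\hat b .
\]
Keeping all four terms gives $-\hat a\hat b\le V_i$, and so $|\hat a\hat b|\le2V_i+\hat a\hat b$. Finally, averaging the Fenchel--Young inequalities at $(x_i+\delta_i,y_i+\gamma_i)$ and $(x_i-\delta_i,y_i-\gamma_i)$ gives $\delta_i\gamma_i\le V_i$. These four bounds add up to~\eqref{eq:Z}.

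\emph{Step 5: Conclusion.} Expand $a_ib_i=(\hat a+e)(\hat b+d)$ in~\eqref{eq:Vidot}. By~\eqref{eq:errors}, $|e\hat b|$ and $|\hat ad|$ are at most $Z/16$, and $|ed|\le Z/256$. Since $\frac1{32}+\frac5{1024}<\frac1{24}$,
\begin{align*}
\dot V_i/\lambda-\tfrac54a_ib_i
&\le-\tfrac78V_i-\tfrac18\hat a\hat b-\tfrac14(e\hat b+\hat ad)-\tfrac54ed\\
&\le-\tfrac78V_i-\tfrac18\hat a\hat b+\tfrac1{24}Z\le-\tfrac7{12}V_i,
\end{align*}
where the last step uses~\eqref{eq:Z}. Summing over $i$ and adding~\eqref{eq:V0} yields $\dot V\le-\frac7{12}\lambda V\le-\frac12\lambda V$.
\end{IEEEproof}

Proposition~\ref{prop:rate} tells us when to trigger. We say that an agent \emph{refines} when it repeatedly bisects cells of margin less than $32$, until none is left, and reports the resulting interleaving. This process stops because $\delta_i,\gamma_i>0$. At $t_0=0$, all agents refine, starting from meshes with a single cell. Afterwards, the update times are
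\begin{equation}\label{eq:trigger}
t_{k+1}=\min_{1\le i\le n}\inf\{t>t_k\mid s_i(t)=16\}.
\end{equation}
In the \emph{asynchronous mode}, only the agents with $s_i=16$ refine at $t_{k+1}$. In the \emph{synchronous mode}, all agents refine. In both modes, the supervisor then recomputes~\eqref{eq:super}. The next result needs no time regularization.

\begin{proposition}\thmtitle{Non-Zeno behavior}\label{prop:zeno}
Let $\tau=(\ln2)/(3\lambda)$. Under~\eqref{eq:trigger}, consecutive refinements by the same agent are at least $\tau$ apart. In the synchronous mode, $t_{k+1}-t_k\ge\tau$ for all $k$. In both modes, the execution is defined for all $t\ge0$ and satisfies $s_i(t)\ge16$.
\end{proposition}
\begin{IEEEproof}
For any fixed cell $C$, \eqref{eq:filter} gives
\[
\tfrac d{dt}\big(\rho+\dist(c,C)\big)\ge\dot\rho-|\dot c|=-3\lambda\rho\quad\text{a.e.}
\]
Hence $\dot s_C\ge-3\lambda s_C$, whatever the input $v$ is. A margin therefore takes at least $\tau$ to fall from $32$ to $16$, even if other agents cause updates in the meantime. This proves both separation claims, so each bounded interval contains finitely many updates. The margins of fixed cells are continuous in time, and~\eqref{eq:trigger} keeps them from falling below~$16$.
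\end{IEEEproof}

\section{Communication Cost of the Coordination}\label{sec:bits}
We first count the bisections, and then the bits per bisection. The input of the filter can jump arbitrarily, and one refinement can involve many scales. Nevertheless, the number of bisections grows at most linearly in time.

\begin{lemma}\thmtitle{Number of bisections}\label{lem:count}
Fix one of the meshes and let $K>1$. If every cell has margin less than $K-1$ when it is bisected, then the number of bisections during $[0,t]$ is at most
\[
2K\lceil\log_2(2K)\rceil+12K\lambda t .
\]
\end{lemma}
\begin{IEEEproof}
Let $\ell$ be the length of the meshed interval, and fix $w=2^{-j}\ell$ with $j\ge0$. Put $\alpha=c+\rho-Kw$ and $\beta=c-\rho+Kw$. A cell of length $w$ bisected at time $\theta$ is contained in
\[
U(\theta)=\{u\mid\rho(\theta)+|c(\theta)-u|\le Kw\}=[\alpha(\theta),\beta(\theta)].
\]
This set is empty if $\rho(\theta)>Kw$. The functions $\alpha$ and $\beta$ are piecewise $C^1$, with $\dot\alpha\ge-3\lambda\rho$ and $\dot\beta\le3\lambda\rho$.

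Consider a point $u\notin U(0)$ that enters $U$ for the first time at $\theta$. Then $\rho(\theta)\le Kw$. Moreover, either $u=\beta(\theta)$ and the left derivative of $\beta$ at $\theta$ is nonnegative, or $u=\alpha(\theta)$ and that of $\alpha$ is nonpositive. In both cases, this derivative has magnitude at most $3\lambda\rho(\theta)$. The measure of the image of a set under a piecewise $C^1$ function is at most the integral of the absolute derivative over that set. Hence $\bigcup_{\theta\le t}U(\theta)$ has measure at most
\[
2(Kw-\rho(0))_++6\lambda\int_0^t\rho\,\mathbf 1[\rho\le Kw]\,d\theta .
\]
Dividing by $w$ bounds the number of bisected cells of length $w$, since they have disjoint interiors.

Now sum over $j$. As $\rho(0)\ge\ell/2$, the first term is nonzero for at most $\lceil\log_2(2K)\rceil$ values of $j$, and each contributes at most $2K$. For the second term, at each time the ratios $\rho/w$ that do not exceed $K$ form a geometric sequence with sum at most $2K$.
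\end{IEEEproof}

Bisections are performed in an agreed order, say state mesh first and leftmost cell first. The supervisor can compute the margins, so it knows which cells are bisected and when. In particular, the event times carry no information beyond the bits already sent.

To encode the interleaving, merge the nodes of the two meshes of agent $i$ into one list. Nodes of the same mesh keep their natural order, and a state node $u$ precedes a price node $p$ exactly when $p_i(u)\le p$. This is a total order because $p_i$ is nondecreasing. For a cell $C$, let $k_C-1$ be the number of nodes of the other mesh that lie between its endpoints in the list. The ends of $\X_i$ and $\Pc_i$ count as the ends of the list.

When $C$ is bisected, its midpoint occupies one of $k_C$ possible positions. Say it is the $j$th from the left and the $j'$th from the right, so $j+j'=k_C+1$. The agent sends one bit to say whether $j\le j'$, followed by the Elias code of $\min\{j,j'\}$.

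\begin{lemma}\thmtitle{Six bits per bisection}\label{lem:bits}
The first $N$ bisections by an agent, in both meshes together, are encoded with at most $6N$ bits.
\end{lemma}
\begin{IEEEproof}
Let $\Phi=\sum_C\log_2k_C$, summed over the cells of both meshes. Initially $\Phi=0$. After $N$ bisections, $\Phi\le\sum_C(k_C-1)=N$, since each node is counted by exactly one cell of the other mesh.

A bisection replaces $k_C$ by $j$ and $j'$, and it decreases no other count. Since $\max\{j,j'\}\ge k_C/2$, the increase in $\Phi$ satisfies
\[
\Delta\Phi\ge\log_2(jj'/k_C)\ge\log_2\min\{j,j'\}-1 .
\]
The bisection costs at most $2+2\log_2\min\{j,j'\}\le4+2\Delta\Phi$ bits. Summing gives at most $4N+2N$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\thmtitle{Exponential convergence with a bounded average bit rate}\label{thm:main}
Let Assumption~\ref{as:main} hold, choose any $\tau>0$, and set $\lambda=(\ln2)/(3\tau)$. In either mode, every execution of~\eqref{eq:agent}, \eqref{eq:super}, and~\eqref{eq:trigger} has the following properties.
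\begin{enumerate}[(i)]
\item The state is always feasible, and $F(x(t))$ is nonincreasing.
\item Consecutive reports of an agent are at least $\tau$ apart. In the synchronous mode, the MIET of the whole network is at least $\tau$.
\item For all $t\ge0$,
\[
F(x(t))-F^\star\le2^{-t/(6\tau)}E,
\]
and $x(t)$ approaches the set of optimizers.
\item Each agent sends at most $5600+1100\,t/\tau$ bits during $[0,t]$.
\end{enumerate}
In particular, for $\eps\in(0,1)$, relative accuracy $\eps$ is reached with at most $1+6\log_2(1/\eps)$ reports and $5600+6600\log_2(1/\eps)$ bits from each agent.
\end{theorem}
\begin{IEEEproof}
Proposition~\ref{prop:zeno} gives (ii) and allows us to apply Propositions~\ref{prop:descent} and~\ref{prop:rate}. These give (i) and the bound in (iii). Since $\X$ is compact and $F$ is lower semicontinuous, the state approaches the set of optimizers. Lemma~\ref{lem:count} with $K=33$ allows at most $462+396\lambda t$ bisections per mesh. By Lemma~\ref{lem:bits}, the number of bits is at most
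\[
12(462+396\lambda t)=5544+1584(\ln2)\,t/\tau,
\]
which proves (iv). The last claim follows by taking $t=6\tau\log_2(1/\eps)$.
\end{IEEEproof}

If the optimizer is unique and $g$ is continuous on $\X$, as in~\cite{SCC}, then (i) also gives stability: trajectories that start near the optimizer remain near it.

\begin{remark}\thmtitle{Comparison with the gradient-based scheme}
Take $f_i=0$, $M_i=1$, $\X=[-1,1]^2$, $x(0)=(0,1)$, and $g=\frac12(x_1^2+\mu x_2^2)$ with $\mu=50\eps\le1$. Then $E\le5$ and $\nabla g$ has Lipschitz constant one. The trigger of~\cite[Prop.~V.1]{SCC} lets $x_2$ move by at most $\mu$ between updates. While $x_2\ge\frac12$, the error is at least $\mu/8>\eps E$. That scheme therefore needs at least $\lfloor1/(100\eps)\rfloor$ updates to reach relative accuracy $\eps$, for any gain. \hfill$\bullet$
\end{remark}

\begin{remark}\thmtitle{Scope}
For an unconstrained problem, Theorem~\ref{thm:main} applies on any box known to contain $x(0)$ and an optimizer. The size of the box affects only $E$. The theorem does not cover a supervisor that can only measure $\nabla g$ at the current state. It does cover the linearized power network example of~\cite{SCC} at a fixed load, because there the supervisor's cost and measurement determine $g$. \hfill$\bullet$
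\end{remark}

We next show that the number of bits is optimal up to a constant factor, even for quadratic costs. By a \emph{protocol} we mean any procedure, possibly randomized, in which agents send bits and the supervisor replies with arbitrary messages. As usual, timing carries no information: the sender and time of each bit, and the stopping time, depend on the local costs only through the earlier bits. The state of an agent can depend on its own cost and on everything it receives. The proof is a standard covering argument, cf.~\cite{TL}.

\begin{proposition}\thmtitle{Lower bound}\label{prop:lower}
Let $n\ge2$. Suppose that a protocol ends with relative accuracy $\eps$, with probability at least $\frac12$, on every instance satisfying Assumption~\ref{as:main}. If the agents never send more than $B$ bits in total, then
\[
B\ge\frac{\lfloor n/2\rfloor}2\log_2\frac1{205\,\eps}-2 .
\]
\end{proposition}
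\begin{IEEEproof}
Let $\nu=\lfloor n/2\rfloor$, $\X_i=[0,1]$, $M_i=1$, and $x(0)=0$. For $\kappa\in[0,1]^\nu$, take $f_i(u)=\frac12(u-\kappa_i)^2$ for $i\le\nu$ and $f_i=0$ otherwise. Take $g=\frac12\sum_{i\le\nu}(x_i-x_{\nu+i})^2$. Then $F^\star=0$ and $E=n\le3\nu$. With $z=(x_{\nu+1},\dots,x_{2\nu})$, we have $F(x)\ge\frac14\|z-\kappa\|^2$. Success thus requires $\|z-\kappa\|^2\le12\eps\nu$.

Fix the randomness so that the protocol succeeds on a set of $\kappa$ of volume at least $\frac12$. The final $z$ depends on $\kappa$ only through the bits sent, so it takes fewer than $2^{B+1}$ values. A ball of radius $\sqrt{12\eps\nu}$ in $\real^\nu$ has volume at most $(24\pi\mathrm e\,\eps)^{\nu/2}\le(205\,\eps)^{\nu/2}$. Hence $2^{B+1}(205\,\eps)^{\nu/2}\ge\frac12$.
\end{IEEEproof}

Exact set points are needed only to move the physical state along a descending path. If the final decision is all that matters, the messages of the supervisor can be as short as those of the agents.

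\begin{corollary}\thmtitle{Finitely many bits in both directions}\label{cor:down}
In addition to Assumption~\ref{as:main}, let $|g(x)-g(x')|\le\sum_iM_i|x_i-x_i'|$ on $\X$, and let $0<\eps\le\frac12$. There is a deterministic protocol with $O(\log(1/\eps))$ rounds that gives each agent its component of a feasible point of relative accuracy $\eps$. Each agent sends and receives $O(\log(1/\eps))$ bits, and the constants are absolute.
\end{corollary}
\begin{IEEEproof}
The supervisor simulates~\eqref{eq:agent} and~\eqref{eq:super} with $t_k=k\tau$, up to $k=T=\lceil6\log_2(2/\eps)\rceil$. Consider one mesh, on an interval of length $\ell$, and write $(c_k,\rho_k)$ for its filter state at $t_k$. Let $w_k=2^{j_k}\ell$, with $j_k$ an integer, satisfy $\rho_k/2<w_k\le\rho_k$. Let $\tilde c_k$ be a multiple of $w_k$ nearest to $c_k$. The supervisor sends $(j_k,\tilde c_k)$. The agent bisects cells, and reports as before, as long as some cell satisfies
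\[
\tilde s_C:=\frac{w_k/2+\dist(\tilde c_k,C)}{|C|}<32 .
\]
Since $|c_k-\tilde c_k|\le w_k/2$, we have $\tilde s_C\le s_C\le5\tilde s_C$. All margins are thus at least $32$ after each round. They stay at least $16$ until the next one, by the proof of Proposition~\ref{prop:zeno}. Proposition~\ref{prop:rate} then shows that $x(T\tau)$ has relative accuracy $\eps/2$. Every bisected cell has margin less than $160$, so the agent sends $O(T)$ bits by Lemmas~\ref{lem:count} and~\ref{lem:bits}.

It remains to encode $(j_k,\tilde c_k)$, whose initial value is known to the agent. Integrating $\dot\rho=|\dot c|-3\lambda\rho$ gives
\[
2\rho_{k+1}\ge\rho_k+|c_{k+1}-c_k| .
\]
Hence $j_{k+1}\ge j_k-1$. Also $j_0\ge-1$, and $j_k\le0$ because $\rho\le\ell$ at all times. The nonnegative integers $j_{k+1}-j_k+1$ therefore sum to at most $T+1$, and sending them in unary takes at most $2T+1$ bits. The same inequality gives
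\[
|\tilde c_{k+1}-\tilde c_k|\le2\rho_{k+1}+\tfrac12w_{k+1}\le\tfrac92w_{k+1}.
\]
So $\tilde c_{k+1}$ has at most ten possible values and takes four bits.

Finally, the supervisor sends agent $i$ a point of $\X_i$ within $\eps|\X_i|/4$ of $x_i(T\tau)$. This takes $O(\log(1/\eps))$ bits and increases $F$ by at most $\sum_i2M_i\,\eps|\X_i|/4\le\eps E/2$.
\end{IEEEproof}

\section{Conclusions and Future Work}
We have shown that agents with scalar decisions can be steered to the optimum along a feasible and descending trajectory, at an exponential rate per event that is independent of the costs and of the size of the network. Reaching relative accuracy $\eps$ takes $\Theta(n\log(1/\eps))$ bits from the agents in the worst case, for small $\eps$. Anytime feasibility, descent, asynchronous reports, and a positive inter-event time therefore cost at most a constant factor in the number of bits reported.

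Our constants are large and have not been optimized. The bound on the bits is cumulative, and we do not know whether packets of a fixed length achieve the same rate. Other questions not settled here concern agents with vector decisions, inexact computations by the supervisor, and exact descent when the set points are quantized.

\end{document}
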